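# Neural Ritz Methods: Aubin–Nitsche Duality and Rates of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks trained on a variational energy come with sharp error bounds in the energy norm. For finite elements, the Aubin–Nitsche lemma converts such bounds into faster rates in $L^2$ and in negative norms. Networks show the faster $L^2$ rate in experiments, but the lemma does not apply to them, because their neurons are chosen to fit one particular solution. We determine when the improvement holds for two-layer $\mathrm{ReLU}^k$ networks with $n$ neurons and elliptic problems of order $2m$ in dimension $d$. Orthogonal greedy training gains the full factor $n^{-m/d}$ in $L^2$ at most iterates, including one that the algorithm can identify. For second-order problems this gives the optimal rate $n^{-1/2-(2k+1)/(2d)}$, and an example shows that exceptional iterates do occur. Global minimizers of the energy behave differently. They gain the full factor at every width when $d>2m$, but their gain saturates at $n^{-1/2}$, and this exponent is sharp. Greedy training is therefore polynomially more accurate in $L^2$, in the worst case, when $d<2m$. A version of the bound for minimizers holds at most network sizes for architectures of any depth.

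## 1 Introduction

Many learning problems ask for the network that minimizes a quadratic energy. Least-squares regression is one example. The deep Ritz method (E and Yu, 2018) and the finite neuron method (Xu, 2020) solve elliptic equations in the same way, with an energy that involves derivatives of order $m$. For two-layer $\mathrm{ReLU}^k$ networks, the error in the energy norm is well understood. Solutions of bounded variation norm can be approximated at the rate $n^{-1/2-(2(k-m)+1)/(2d)}$, and the orthogonal greedy algorithm attains this rate (Siegel and Xu, 2022, 2024; Siegel et al., 2023).

Often the quantity of interest is the solution itself or one of its averages, and the relevant norm is weaker than the energy norm. A finite element solution with mesh size $h$ is more accurate in $L^2$ by a factor $h^m$ (Aubin, 1967; Nitsche, 1968). The proof needs a linear trial space that also approximates the solutions of all dual problems. The neurons of a trained network depend on the target and may leave part of the domain unresolved, so their span has no such guarantee. The experiments of Siegel et al. (2023) nevertheless show the faster decay in $L^2$. To our knowledge, the best $L^2$ guarantee for these methods is still the one inherited from the energy norm.

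We prove the missing estimates and show where they stop holding. For greedy training, we establish the Aubin–Nitsche inequality with $h=n^{-1/d}$ at most iterates, for every solution, and we give a computable rule that selects such an iterate. We also show that the resulting rate can fail at individual iterates. For energy minimization, we replace Galerkin orthogonality by an exchange argument. It removes a few neurons without changing the network in expectation, and spends them on the dual solution. The gain obtained in this way stops improving at $n^{-1/2}$, and a lower bound shows that this threshold is real in every dimension. All results concern the exact energy. We do not study quadrature or sampling error.

**Related Work.** Error analyses of neural Ritz methods, including Xu (2020), Lu et al. (2021), Duan et al. (2021) and Siegel et al. (2023), work in the energy norm. Classical duality is available when the trial space is linear. This covers kernel trial spaces (Kleikamp and Wenzel, 2024) and networks with fixed, well-distributed inner weights (Liu et al., 2025). Adaptivity is already an obstacle for finite elements, where Demlow and Stevenson (2011) impose mesh grading to control the $L^2$ error.

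Energy-norm rates for the orthogonal greedy algorithm appear in Barron et al. (2008), Siegel and Xu (2022) and Li and Siegel (2024). We factor the greedy correlation into a distance and an energy decrement, and control both over a block of iterations. Wenzel et al. (2023) use the same device for greedy kernel interpolation. The determinant argument that bounds the distances follows DeVore et al. (2013).

Our pruning lemma combines the stratification of Makovoz (1996) and Siegel and Xu (2024) with the mean-preserving rounding step of balanced sampling (Deville and Tillé, 2004). Our result for general architectures refines an observation of Błasiok et al. (2024): at most sizes, a slightly larger network cannot have much smaller loss.

**Notation.** Let $\Omega$ be a Lipschitz domain contained in the unit ball of $\mathbb R^d$. For $t\ge0$, the space $H^t$ consists of the restrictions to $\Omega$ of functions in $H^t(\mathbb R^d)$, with the quotient norm. For $p\ge0$, we set $\|v\|_{H^{-p}}=\sup\{\int_\Omega v\psi:\|\psi\|_{H^p}\le1\}$. We write $\mathcal P_k$ for the polynomials of degree at most $k$. The positive constants $C,c$ may change between occurrences. They depend only on $\Omega$, the bilinear form, and fixed parameters such as $k$, $t$, $p$ and $\gamma$.

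## 2 Background

**The Ritz Method.** Fix an integer $m\ge0$. Let $a(\cdot,\cdot)$ be a symmetric bilinear form on $H^m$ whose norm $\|v\|_a=a(v,v)^{1/2}$ is equivalent to the $H^m$ norm. Distances and projections always refer to this form. Given a bounded linear functional $F$, let $u\in H^m$ solve $a(u,v)=F(v)$ for all $v\in H^m$. The Ritz energy is
$$
\mathcal J(v)=a(v,v)-2F(v)=\|u-v\|_a^2-\|u\|_a^2 .
$$
This covers elliptic equations of order $2m$ with natural or Robin boundary conditions. The case $m=0$ is least-squares approximation.

**Duality.** For $t\ge0$ and $e\in H^m$, define
$$
[e]_t=\sup\bigl\{|a(e,z)|:\|z\|_{H^{m+t}}\le1\bigr\}.
$$
Every bounded linear functional on $H^m$ has the form $a(\cdot,z)$, and $z$ is called its dual solution. Thus $[e]_t$ controls the error in all functionals whose dual solutions have $t$ additional derivatives. For finite elements of sufficiently high degree, the Aubin–Nitsche argument gives $[e]_t\le Ch^t\|e\|_a$. We seek this inequality for networks, with $h=n^{-1/d}$.

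## 3 Neural Ritz Methods

### 3.1 Two-Layer Networks

Fix an integer $k\ge\max\{m,1\}$. A neuron is a function
$$
g_\theta(x)=(\omega\cdot x+b)_+^k,\qquad \theta=(\omega,b)\in\Theta=\mathbb S^{d-1}\times[-2,2].
$$
A network is a finite sum $\sum_i c_ig_{\theta_i}$, and its *mass* is $\sum_i|c_i|$. The variation norm $\|v\|_{\mathcal K}$ is the smallest $M$ for which $v$ is an $H^m$ limit of networks of mass at most $M$. The space $\mathcal K$ consists of the functions for which this norm is finite. Limits in $L^2$ give the same norm, because the neurons form a compact subset of $H^m$.

Two exponents appear throughout:
$$
\beta=k-m+\tfrac12,\qquad s=\tfrac d2+\beta .
$$
The energy-norm rate quoted in §1 is $n^{-s/d}$. Apart from textbook facts, our proofs use only the following result.

**Lemma 3.1 (Sobolev Embedding; Mao et al., 2024).** We have $\|z\|_{\mathcal K}\le C\|z\|_{H^{m+s}}$, where $m+s=(d+2k+1)/2$.

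The cited result is stated on the unit ball. It passes to $\Omega$ by extension and restriction.

### 3.2 Training Procedures

We allow an optional polynomial term. Let $V_0$ be either $\{0\}$ or $\mathcal P_k$.

**Greedy Training.** Define $\Lambda(e)=\max_{\theta\in\Theta}|a(e,g_\theta)|$. By the definition of the variation norm,
$$
|a(e,z)|\le\Lambda(e)\,\|z\|_{\mathcal K}.\tag{3.1}
$$

> **Algorithm 1 (Orthogonal Greedy Training).** The inputs are $n\ge1$ and a tolerance $\gamma\in(0,1]$. For $j=0,1,\dots,2n-1$:
>
> 1. Let $u_j$ minimize $\mathcal J$ over $V_j$, and write $e_j=u-u_j$.
> 2. Choose $\theta_{j+1}$ such that $\lambda_j:=|a(e_j,g_{\theta_{j+1}})|\ge\gamma\Lambda(e_j)$.
> 3. Set $V_{j+1}=V_j+\operatorname{span}\{g_{\theta_{j+1}}\}$.
>
> Output $\bar u_n=u_{j^*}$, where $j^*$ minimizes $\lambda_j$ over $n\le j<2n$.

The iteration is the standard one, and we regard it as continuing for all $j\ge0$. The output rule costs nothing, since step 2 already computes $\lambda_j=|F(g_{\theta_{j+1}})-a(u_j,g_{\theta_{j+1}})|$.

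**Energy Minimization.** The second procedure minimizes $\mathcal J$ over
$$
\Sigma_{n,M}=\Bigl\{q+\sum_{i=1}^nc_ig_{\theta_i}:\ q\in V_0,\ \theta_i\in\Theta,\ \sum_{i=1}^n|c_i|\le M\Bigr\}.
$$
A minimizer exists because this set is the sum of a compact set and a finite-dimensional space.

## 4 Main Results

Our bounds on $[e]_t$ require no regularity of the equation. The following condition converts them into bounds in $L^2$ and in negative norms.

**Assumption 4.1 (Dual Regularity of Order $p\geq0$).** For every $\psi\in H^p$, the function $z$ defined by $a(v,z)=\int_\Omega v\psi$ for all $v\in H^m$ satisfies $\|z\|_{H^{2m+p}}\le C\|\psi\|_{H^p}$.

This is the hypothesis of the classical lemma. For $-\Delta+1$ with Neumann conditions, it holds with $p=0$ on convex domains and with every $p$ on smooth domains. It implies
$$
\|e\|_{H^{-p}}\le C\,[e]_{m+p}.\tag{4.1}
$$

### 4.1 Greedy Training

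**Theorem 4.2 (Duality for Greedy Training).** Let $u\in H^m$, and let $n\ge0$ and $N\ge1$ be integers. All indices $j\ge n$, with fewer than $N$ exceptions, satisfy
$$
[u-u_j]_t\le C\,N^{-t/d}\,\|u-u_n\|_a\qquad\text{for all }t\in[0,s].\tag{4.2}
$$
For $n\ge1$, the index $j^*$ satisfies (4.2) with $N=n$.

The proof is in §5.1. Taking $N=\lceil n/100\rceil$, for instance, gives the finite element inequality at 99 percent of the iterates between $n$ and $2n$. No smoothness of $u$ is needed. When $u$ is smooth, we obtain rates.

**Corollary 4.3 (Rates of Convergence).** Suppose that $\|u\|_{H^{m+\tau}}\le U$ with $\tau\in[0,s]$, or that $\|u\|_{\mathcal K}\le U$ and $\tau=s$. Then $\|u-u_n\|_a\le CUn^{-\tau/d}$. If Assumption 4.1 holds and $m+p\le s$, then
$$
\|u-\bar u_n\|_{H^{-p}}\le C\,U\,n^{-(\tau+m+p)/d}.
$$

The proof is in §5.2. The energy-norm bound is known (Siegel and Xu, 2022), and we include its short derivation. For $u\in\mathcal K$ and $p=0$, the second bound reads
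$$
\|u-\bar u_n\|_{L^2}\le C\,\|u\|_{\mathcal K}\,n^{-\frac12-\frac{2k+1}{2d}}.\tag{4.3}
$$
The condition $m\le s$ always holds when $m=1$. The exponent in (4.3) is the sharp exponent of best $L^2$ approximation by networks of bounded mass (Siegel and Xu, 2024). The next result shows that the selection of an iterate cannot be dropped.

**Proposition 4.4 (Exceptional Iterates).** Let $\Omega=(0,1)$, $m=1$, $k=2$, $V_0=\mathcal P_2$, $\gamma=1$ and $a(v,w)=\int_0^1v'w'+v(0)w(0)$. For every sufficiently large $n$, there is a $u$ with $\|u\|_{\mathcal K}\le1$ such that, however ties are broken, some $j>n$ satisfies
$$
\|u-u_j\|_{L^2}\ge c\,n^{-8/3}.
$$

The proof is in §C.1. In this setting, (4.3) gives the rate $n^{-3}$.

### 4.2 Energy Minimization

Define
$$
\eta=M\,n^{-s/d-1/2},\qquad
G_t(n)=\begin{cases}n^{-t/d},&t<d/2,\\ n^{-1/2}\sqrt{\log n},&t=d/2,\\ n^{-1/2},&t>d/2.\end{cases}
$$

**Theorem 4.5 (Duality for Energy Minimizers).** Let $n\ge2$ and $\|u\|_{\mathcal K}\le M/2$. Suppose that $\hat u\in\Sigma_{n,M}$ satisfies $\mathcal J(\hat u)\le\min_{\Sigma_{n,M}}\mathcal J+\eta^2$. Then, for every $t\ge0$,
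$$
[u-\hat u]_t\le C\,M\,n^{-s/d}\,G_t(n).
$$

The proof is in §5.3. There are no exceptional widths. Under Assumption 4.1 with $p=0$, minimizers attain the exponent in (4.3) when $d>2m$, and lose at most $\sqrt{\log n}$ when $d=2m$. The saturation beyond $t=d/2$ is unavoidable.

**Theorem 4.6 (Saturation).** Fix any $\Omega$, $a$, $k$ and $V_0$ as above, and any $\varsigma>0$ and $p\ge0$. For every sufficiently large $n$, there is a $u$ with $\|u\|_{\mathcal K}\le M/2$ such that every minimizer $\hat u$ of $\mathcal J$ over $\Sigma_{n,M}$ satisfies
$$
\|u-\hat u\|_{H^{-p}}\ge c\,M\,n^{-s/d-1/2-\varsigma}.
$$

The proof is in §C.2. Under Assumption 4.1, the worst-case $L^2$ exponent of energy minimization is therefore exactly $s/d+1/2$ when $d<2m$. Greedy training has the strictly larger exponent $(s+\min\{m,s\})/d$ or better, by Theorem 4.2 and Corollary 4.3. For ReLU networks and second-order equations on an interval, the two exponents are $3/2$ and $2$. The separation also applies to fourth-order equations in dimensions up to three. We do not determine whether the logarithm at $t=d/2$ is necessary.

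### 4.3 General Architectures

Let $\mathcal N_1\subseteq\mathcal N_2\subseteq\cdots\subseteq H^m$ be nonempty sets that are closed under scalar multiplication and satisfy $\mathcal N_n+\mathcal N_\ell\subseteq\mathcal N_{n+\ell}$. Write $E_n=\operatorname{dist}(u,\mathcal N_n)$. For $\kappa>0$, define
$$
|z|_\kappa=\|z\|_a+\sup_{\ell\ge1}\ell^\kappa\operatorname{dist}(z,\mathcal N_\ell).
$$

**Theorem 4.7 (Duality at Most Sizes).** Let $u\in H^m$ and $n,N\ge1$. The following holds for all $j\ge n$, with fewer than $N$ exceptions. Every $\hat u\in\mathcal N_j$ with $\|u-\hat u\|_a^2\le E_j^2+E_n^2/N$ satisfies, for all $z$ with $|z|_\kappa<\infty$,
$$
|a(u-\hat u,z)|\le C\,E_n\,|z|_\kappa\cdot
\begin{cases}N^{-\min\{\kappa,1/2\}},&\kappa\ne1/2,\\ N^{-1/2}\log(2N),&\kappa=1/2.\end{cases}
$$

The proof is in §5.4. For example, let $\mathcal N_n$ consist of the $\mathrm{ReLU}^k$ networks with at most $n$ hidden units on an arbitrary acyclic graph, with a linear readout from all hidden units. This class contains the two-layer networks, so Corollary 4.3 gives $|z|_{t/d}\le C\|z\|_{H^{m+t}}$ for $0<t\le s$. If $0<2m<d$ and Assumption 4.1 holds with $p=0$, we obtain $\|u-\hat u\|_{L^2}\le CN^{-m/d}E_n$ at all nonexceptional sizes. Neither the depth nor the weights are constrained.

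## 5 Proof of Main Results

Theorems 4.2 and 4.5 use the same decomposition of the dual solution.

**Lemma 5.1 (Frequency Decomposition).** Let $t\ge0$ and $\|z\|_{H^{m+t}}\le1$. There are functions $z_0,z_1,\dots$ and numbers $b_i\ge0$ with $\sum_ib_i^2\le1$ such that
$$
\|z_i\|_a\le C2^{-it}b_i,\qquad \|z_i\|_{\mathcal K}\le C2^{i(s-t)}b_i .
$$
The partial sums $Z_I=\sum_{i\le I}z_i$ satisfy $\|z-Z_I\|_a\le C2^{-It}$. If $t\le s$, they also satisfy $\|Z_I\|_{\mathcal K}\le C2^{I(s-t)}$.

*Proof.* Extend $z$ to $\mathbb R^d$ with $H^{m+t}$ norm at most one. Split its Fourier transform over the ball $\{|\zeta|\le1\}$ and the shells $\{2^{i-1}<|\zeta|\le2^i\}$ for $i\ge1$. Let $b_i$ be the $H^{m+t}(\mathbb R^d)$ norm of the $i$-th piece, and let $z_i$ be its restriction to $\Omega$. Comparing Fourier weights gives all four bounds, with the $H^{m+s}$ norm in place of the variation norm. Now apply Lemma 3.1. ∎

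### 5.1 Proof of Theorem 4.2

In any sequence of neurons, few can be far from the span of their predecessors. Let $r_j=\operatorname{dist}(g_{\theta_{j+1}},V_j)$.

**Lemma 5.2.** There is a constant $C_0$ such that, for every integer $K\ge1$, fewer than $K$ indices $j$ satisfy $r_j>C_0K^{-\beta/d}$.

The proof is in §B.1. Let $\delta_j^2=\|e_j\|_a^2-\|e_{j+1}\|_a^2$, and let $g^\perp$ be the component of $g_{\theta_{j+1}}$ orthogonal to $V_j$. Since $e_j$ is orthogonal to $V_j$, we have $\lambda_j=|a(e_j,g^\perp)|$. If $r_j>0$, then $\delta_j=|a(e_j,g^\perp)|/r_j$. If $r_j=0$, then $\lambda_j=0$. In both cases,
$$
\lambda_j=r_j\,\delta_j .
$$

Take $K=\lceil N/2\rceil$. Since $\sum_{j\ge n}\delta_j^2\le\|e_n\|_a^2$, fewer than $K$ indices $j\ge n$ have $\delta_j>K^{-1/2}\|e_n\|_a$. Combine this with Lemma 5.2 and the identity $1/2+\beta/d=s/d$. All but at most $2(K-1)<N$ indices $j\ge n$ then satisfy
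$$
\gamma\Lambda(e_j)\le\lambda_j\le C\,N^{-s/d}\,\|e_n\|_a.\tag{5.1}
$$
When $N=n$, some index in $[n,2n)$ satisfies (5.1), and hence so does $j^*$.

Fix an index that satisfies (5.1), and let $\|z\|_{H^{m+t}}\le1$ with $t\le s$. Choose $I$ with $2^I\le N^{1/d}<2^{I+1}$. By (3.1), Lemma 5.1 and $\|e_j\|_a\le\|e_n\|_a$,
$$
|a(e_j,z)|\le\Lambda(e_j)\|Z_I\|_{\mathcal K}+\|e_j\|_a\|z-Z_I\|_a
\le C\bigl(N^{-s/d}N^{(s-t)/d}+N^{-t/d}\bigr)\|e_n\|_a .
$$
This is (4.2). ∎

### 5.2 Proof of Corollary 4.3

Orthogonality gives $\|e_{2n}\|_a^2\le\|e_{j^*}\|_a^2=a(e_{j^*},u)$. Apply (4.2) if $u\in H^{m+\tau}$, or (3.1) and (5.1) if $u\in\mathcal K$. In either case,
$$
\|e_{2n}\|_a^2\le C\,U\,n^{-\tau/d}\,\|e_n\|_a .
$$
The numbers $x_i=2^{i\tau/d}\|e_{2^i}\|_a/U$ therefore satisfy $x_0\le C$ and $x_{i+1}^2\le Cx_i$, so they are bounded. Since $\|e_n\|_a$ is nonincreasing, the energy-norm bound holds for all $n$. The second bound follows from (4.1) and (4.2) with $t=m+p$. ∎

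### 5.3 Proof of Theorem 4.5

We first bound the cost of removing neurons.

**Lemma 5.3 (Unbiased Pruning).** Let $1\le n'\le n$, and let $v$ be a network with at most $n$ neurons and mass at most $M$. There is a random network $v'$, with at most $n'$ neurons and mass at most $M$, such that
$$
\mathbb E v'=v,\qquad \mathbb E\|v'-v\|_a^2\le CM^2\sum_{i=n'+1}^n i^{-2-2\beta/d}.
$$

The proof is in §B.2. Since $\eta=Mn^{-1-\beta/d}$ and $2s/d=1+2\beta/d$, the lemma has two consequences.

- Removing $\ell\le n/2$ of $n$ neurons costs variance at most $C\ell\eta^2$.
- Reducing a network of any width to $\ell$ neurons costs variance at most $CM^2\ell^{-2s/d}$.

Write $e=u-\hat u$. Apply the second consequence with $\ell=n$ to networks that converge to $u$. Together with the near-optimality of $\hat u$, this gives
$$
\|e\|_a\le CMn^{-s/d}=C\sqrt n\,\eta.\tag{5.2}
$$
The next lemma replaces Galerkin orthogonality.

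**Lemma 5.4 (Exchange Inequality).** For every integer $1\le\ell\le n/2$ and every $z\in\mathcal K$,
$$
|a(e,z)|\le C\eta\bigl(\ell^{1/2}\|z\|_a+\ell^{-\beta/d}\|z\|_{\mathcal K}\bigr).
$$

*Proof.* Let $y$ be a network of mass at most $M$, and let $\alpha\in[0,1]$. Prune $y$ to a network $y'$ with at most $\ell$ neurons. Independently prune $\hat u$ to $\hat u'$ with at most $n-\ell$ neurons, keeping its polynomial term. Every realization of $w=(1-\alpha)\hat u'+\alpha y'$ lies in $\Sigma_{n,M}$, so $\|e\|_a^2\le\mathbb E\|u-w\|_a^2+\eta^2$. The bias–variance decomposition gives
$$
\|e\|_a^2\le\|(1-\alpha)e+\alpha(u-y)\|_a^2+C\ell\eta^2+C\alpha^2M^2\ell^{-2s/d}.\tag{5.3}
$$
By continuity, (5.3) holds for every $y$ with $\|y\|_{\mathcal K}\le M$.

For $z\neq0$, rescale so that $a(e,z)\ge0$ and
$$
\ell^{s/d}\|z\|_a+\|z\|_{\mathcal K}=M/2.\tag{5.4}
$$
Take $y=u+z$ and $\alpha=(\ell/n)^{1+\beta/d}\le1/2$. Since $2(1-\alpha)\ge1$, the first term on the right of (5.3) is at most $\|e\|_a^2-\alpha\,a(e,z)+\alpha^2\|z\|_a^2$. Moreover, $\|z\|_a\le M\ell^{-s/d}$ and $\alpha^2M^2\ell^{-2s/d}=\ell\eta^2$. Hence $\alpha\,a(e,z)\le C\ell\eta^2$, which is equivalent to
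$$
a(e,z)\le C\eta M\ell^{-\beta/d}.
$$
Substitute (5.4) for $M$ and use $s-\beta=d/2$. ∎

Now let $\|z\|_{H^{m+t}}\le1$, and let $I\geq0$ be the largest integer with $2^{Id}\le n/2$. For each $i\le I$, apply Lemma 5.4 with $\ell=2^{id}$ to the function $z_i$ of Lemma 5.1. This yields
$$
|a(e,z_i)|\le C\eta\,2^{i(d/2-t)}b_i .
$$
By (5.2), the remainder satisfies $|a(e,z-Z_I)|\le C\eta\,2^{I(d/2-t)}$. The Cauchy–Schwarz inequality now gives
$$
|a(e,z)|\le C\eta\Bigl(\sum_{i=0}^I2^{i(d-2t)}\Bigr)^{1/2}\le C\eta\sqrt n\,G_t(n)=CMn^{-s/d}G_t(n).\qquad∎
$$

### 5.4 Proof of Theorem 4.7

Call $j\ge n$ exceptional if $E_j^2-E_{j+\ell}^2>\ell E_n^2/N$ for some $\ell\ge1$. Take the smallest exceptional index $j_1$, with a witness $\ell_1$. Then take the smallest exceptional index $j_2\ge j_1+\ell_1$, and continue in this way. The disjoint intervals $[j_i,j_i+\ell_i)$ cover all exceptional indices. Their decrements sum to at most $E_n^2$, so $\sum_i\ell_i<N$.

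Let $j$ be nonexceptional and write $e=u-\hat u$. For nonzero $v\in\mathcal N_\ell$, the line $\hat u+\mathbb Rv$ lies in $\mathcal N_{j+\ell}$. Minimizing the error along this line gives
$$
\frac{a(e,v)^2}{\|v\|_a^2}\le\|e\|_a^2-E_{j+\ell}^2\le\frac{(\ell+1)E_n^2}{N}.\tag{5.5}
$$
Choose $y_i\in\mathcal N_{2^i}$ with $\|z-y_i\|_a\le2|z|_\kappa2^{-i\kappa}$, and set $y_{-1}=0$. Then $y_i-y_{i-1}$ belongs to $\mathcal N_{2^{i+1}}$ and has norm at most $C|z|_\kappa2^{-i\kappa}$.

Let $2^I\le N<2^{I+1}$. Apply (5.5) to these differences for $i\le I$, and use $\|e\|_a\le\sqrt2E_n$ for the remainder $z-y_I$. We obtain
$$
|a(e,z)|\le CE_n|z|_\kappa\Bigl(N^{-1/2}\sum_{i=0}^I2^{i(1/2-\kappa)}+N^{-\kappa}\Bigr).
$$
Summing the geometric series proves the claim. ∎

## A Local Approximation of Neurons

The following lemma expresses the smooth dependence of a neuron on its parameter, as in Siegel and Xu (2024).

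**Lemma A.1.** There is an integer $D$ with the following property. For every integer $L\ge1$, the set $\Theta$ splits into at most $L$ cells. Each cell has an associated subspace $T\subset H^m$ of dimension at most $D$ such that $\operatorname{dist}(g_\theta,T)\le CL^{-\beta/d}$ for all $\theta$ in the cell.

*Proof.* Since $\Theta$ is a compact $d$-dimensional manifold with boundary, it splits into at most $L$ cells of diameter at most $\rho=CL^{-1/d}$. Fix $\theta_0$ in a cell and let $\theta$ lie in the same cell. Write
$$
y=\omega_0\cdot x+b_0,\qquad \Delta=(\omega-\omega_0)\cdot x+b-b_0 .
$$
On $\Omega$ we have $|\Delta|\le2\rho$ and $|\nabla\Delta|\le\rho$. Define
$$
Q=\sum_{j=0}^{k-m}\binom kj\Delta^jy_+^{k-j},\qquad T=\operatorname{span}\{x^\nu y_+^{k-j}:|\nu|\le j\le k-m\},
$$
where $y_+^0$ is the indicator of $\{y>0\}$. Then $Q\in T$, and $T\subset H^m$ because $k-j\ge m$. The dimension of $T$ is bounded in terms of $d$ and $k$.

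We bound the derivatives of $g_\theta-Q$ of order at most $m$ in three regions.

- Where $y<-2\rho$, both functions vanish.
- Where $y>2\rho$, the difference is $\sum_{j>k-m}\binom kj\Delta^jy^{k-j}$. Its derivatives are $O(\rho^{k-m+1})$.
- The slab $|y|\le2\rho$ meets $\Omega$ in a set of measure $O(\rho)$. There the derivatives of $(y+\Delta)_+^k$ and of each term of $Q$ are $O(\rho^{k-m})$.

Therefore $\|g_\theta-Q\|_a\le C\rho^{k-m+1/2}=C\rho^\beta$. ∎

## B Proof of Auxiliary Results

### B.1 Proof of Lemma 5.2

For each integer $l\ge0$, there is a subspace $Y$ of dimension at most $l$ with
$$
\sup_\theta\operatorname{dist}(g_\theta,Y)\le C(l+1)^{-\beta/d}.
$$
If $l\geq D$, take the sum of the spaces in Lemma A.1 with $L=\lfloor l/D\rfloor$. Otherwise take $Y=\{0\}$.

Choose any indices $j_1<\dots<j_K$. Let $\sigma_1^2\ge\dots\ge\sigma_K^2$ be the eigenvalues of the Gram matrix of the neurons $g_{\theta_{j_i+1}}$. The Eckart–Young theorem gives $\sum_{i>l}\sigma_i^2\le CK(l+1)^{-2\beta/d}$. Taking $l=\lfloor i/2\rfloor$, we obtain
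$$
\sigma_i\le C\sqrt K\,i^{-1/2-\beta/d}.
$$
The Gram determinant is the product of the squared distances from each chosen neuron to the span of the earlier chosen neurons. The $i$-th such distance is at least $r_{j_i}$. Since $K!\ge(K/3)^K$,
$$
\prod_{i=1}^Kr_{j_i}\le\prod_{i=1}^K\sigma_i\le C^KK^{K/2}(K!)^{-1/2-\beta/d}\le\bigl(C_0K^{-\beta/d}\bigr)^K .
$$
Thus no $K$ indices can all have $r_j>C_0K^{-\beta/d}$. ∎

### B.2 Proof of Lemma 5.3

We first remove one neuron from $v=\sum_{i=1}^nc_ig_{\theta_i}$, where $n\ge2$. If some $c_i$ is zero, there is nothing to do.

Suppose that $n\ge2D+4$, and apply Lemma A.1 with $L=\lfloor n/(2D+4)\rfloor$. At least $n/2$ indices have $|c_i|\le2M/n$. Hence a set $S$ of $D+2$ such indices has all its parameters in one cell. Let $\Pi$ be the projection onto the subspace associated with that cell. The system
$$
\sum_{i\in S}\nu_ic_i\,\Pi g_{\theta_i}=0,\qquad\sum_{i\in S}\nu_i|c_i|=0
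$$
has at most $D+1$ independent equations, so it has a solution $\nu\ne0$.

By the second equation, $\nu$ has entries of both signs. The set of $\tau$ for which all $1+\tau\nu_i\ge0$ is therefore a bounded interval with $0$ in its interior. Choose $\tau$ randomly from its two endpoints so that $\mathbb E\tau=0$. Replace $c_i$ by $c_i'=c_i(1+\tau\nu_i)$ for $i\in S$.

The resulting network $v'$ has mean $v$ and at least one zero coefficient. Its mass is unchanged, since $\sum_{i\in S}|c_i'|=\sum_{i\in S}|c_i|$. By the first equation,
$$
\|v'-v\|_a=\Bigl\|\sum_{i\in S}(c_i'-c_i)(g_{\theta_i}-\Pi g_{\theta_i})\Bigr\|_a\le\frac{4(D+2)M}{n}\cdot CL^{-\beta/d}\le CMn^{-1-\beta/d}.
$$
If $n<2D+4$, let $S$ consist of any two indices and impose only the second equation. Then $\|v'-v\|_a\le CM$, which is the same bound with a larger constant.

Repeat this step until at most $n'$ neurons remain. The successive networks form a martingale, so the variances of the steps add. ∎

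## C Proof of Lower Bounds

### C.1 Proof of Proposition 4.4

**Reduction to Spline Interpolation.** Up to sign and modulo $\mathcal P_2$, every neuron outside $\mathcal P_2$ equals $(x-\xi)_+^2$ for a knot $\xi\in(0,1)$. Orthogonality of $e_j$ to $1$, $x$ and $x^2$ gives $e_j(0)=e_j(1)=\int_0^1e_j=0$. Set $R_j(x)=\int_0^xe_j$. Then $R_j$ and $R_j'$ vanish at both endpoints, and integration by parts gives
$$
a\bigl(e_j,(x-\xi)_+^2\bigr)=2R_j(\xi).
$$
Let $Y$ be an antiderivative of $u$. It follows that $Y-R_j$ is the unique $C^2$ cubic spline on the current knots that matches $Y$ at those knots and matches $Y$ and $Y'$ at $0$ and $1$. The next knot maximizes $|R_j|$.

**A Background Function.** Let $Y^\circ(x)=(1/2-x)_+^4$, with interpolation residuals $R_j^\circ$. For $j\le n$, some knot-free subinterval of $(0,1/2)$ has length at least $1/(2n+2)$. There $R_j^\circ$ is a monic quartic, so
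$$
\|R_j^\circ\|_\infty\ge c_2n^{-4}\qquad\text{for }j\le n.\tag{C.1}
$$

We claim that no greedy run for $Y^\circ$ places a knot in $(1-c_1,1)$, for an absolute constant $c_1\in(0,1/2)$. Until a knot appears in $[1/2,1)$, the residual is a cubic on $[1/2,1]$ with a double zero at $1$. Hence $|R_j^\circ(x)|\le C(1-x)^2\|R_j^\circ\|_\infty$ on that interval. The first knot in $[1/2,1)$ is therefore at most $1-c_0$, for an absolute constant $c_0\in(0,1/2]$.

At a later step, let $\xi_1<\dots<\xi_q$ be the knots in $[1/2,1)$, and let $\ell=1-\xi_q$. Suppose that the next knot falls in $(\xi_q,1)$. On this interval the residual is $\mu(x-\xi_q)(1-x)^2/\ell^2$ with $\mu\ne0$. Its largest absolute value is $4|\mu|\ell/27$, attained at $\xi_q+\ell/3$. Its first and second derivatives at $\xi_q$ have opposite signs.

We now use the classical growth of splines that vanish at their knots (Birkhoff and de Boor, 1964). Consider an interval $[\xi_{i-1},\xi_i]$ of length $\ell'$. Suppose that the residual has slope $\mu'$ and second derivative $-2\kappa\mu'$ at $\xi_i$, with $\kappa\ge0$. In terms of $y=\xi_i-x$, the residual on this interval is
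$$
-\mu'\bigl[y+\kappa y^2-(\ell'^{-2}+\kappa/\ell')y^3\bigr].
$$
Its absolute value at the midpoint is at least $3|\mu'|\ell'/8$. At $\xi_{i-1}$, its slope is $-(2+\kappa\ell')\mu'$ and its second derivative is $(6/\ell'+4\kappa)\mu'$. The sign condition thus persists, and the slope at least doubles in size at each step to the left.

Let $\ell_i$ be the length of the $i$-th interval to the left of $\xi_q$, for $1\le i<q$. The greedy choice forces $\frac38\,2^{i-1}\ell_i\le\frac4{27}\ell$. Summing over $i$ gives $\xi_q-\xi_1<\ell$, and so $2\ell>1-\xi_1\ge c_0$. The new knot is at distance $2\ell/3\ge c_0/3$ from $1$. This proves the claim with $c_1=c_0/3$.

Every residual of a greedy run for $Y^\circ$ is consequently a cubic on $[1-c_1,1]$, and
$$
|R_j^\circ(x)|\le C(1-x)^2\|R_j^\circ\|_\infty\qquad\text{on }[1-c_1,1].\tag{C.2}
$$

**A Bump Near the Boundary.** Fix a nonnegative $\phi\in C_c^\infty(1,2)$ with maximum $1$. Set
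$$
\epsilon^3=c_2n^{-4}/4,\qquad B(x)=\epsilon^3\phi\bigl((1-x)/\epsilon\bigr),\qquad u=(Y^\circ+B)'.
$$
The representations
$$
(Y^\circ)'(x)=-12\int_0^{1/2}(\xi-x)_+^2\,d\xi,\qquad B'(x)=\tfrac12\int_0^1B''''(\xi)(x-\xi)_+^2\,d\xi
$$
give $\|u\|_{\mathcal K}\le C$. Dividing $u$ by this constant does not affect the chosen knots, so it suffices to treat $u$ as defined.

Let $W=(1-2\epsilon,1-\epsilon)$. While no knot lies in $W$, we have $R_j=R_j^\circ+B$, where $R_j^\circ$ uses the same knots. By induction, these knots form a greedy run for $Y^\circ$. Indeed, for large $n$, (C.2) shows that $|R_j^\circ|$ attains its maximum outside $W$, where the two residuals agree. During this period,
$$
\|R_j\|_\infty\ge\max\bigl\{\|R_j^\circ\|_\infty,\ \epsilon^3-\|R_j^\circ\|_\infty\bigr\}\ge\epsilon^3/2 .
$$
By (5.1), $\inf_j\|R_j\|_\infty=0$. Hence there is a first step $j$ at which the new knot $\xi$ lies in $W$.

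At that step, (C.2) gives
$$
\|R_j^\circ\|_\infty\le|R_j(\xi)|\le\epsilon^3+C\epsilon^2\|R_j^\circ\|_\infty .
$$
Thus $\|R_j^\circ\|_\infty\le2\epsilon^3$, and (C.1) implies $j>n$. We also obtain $B(\xi)\ge\epsilon^3/2-C\epsilon^5\ge\epsilon^3/4$.

Set $Q=R_{j+1}-B$. On $[1-c_1,1]$, this is a $C^2$ cubic spline whose only interior knot is $\xi$. It satisfies $Q(1)=Q'(1)=0$ and $Q(\xi)=-B(\xi)$. Every cubic with a double zero at $1$ satisfies
$$
Q(\xi)=-\tfrac23(1-\xi)Q'(\xi)-\tfrac16(1-\xi)^2Q''(\xi).
$$
Therefore $|Q'(\xi)|+|Q''(\xi)|\ge c\epsilon^2$.

On $[1-c_1,\xi]$, the function $Q'$ is a quadratic, and it equals $e_{j+1}$ on $[1-c_1,1-c_1/2]$. Equivalence of norms on quadratics gives
$$
\|e_{j+1}\|_{L^2}\ge c\bigl(|Q'(\xi)|+|Q''(\xi)|\bigr)\ge c\epsilon^2\ge cn^{-8/3}.\qquad∎
$$

### C.2 Proof of Theorem 4.6

By scaling, we may take $M=1$. We construct a target that ties up all $n$ neurons, and then add a small smooth term that they cannot represent.

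**The Target Network.** Choose a ball $B(x_0,6r_0)\subset\Omega$ and a unit vector $\omega^\circ$. Set $B_*=B(x_0+4r_0\omega^\circ,r_0)$ and $\theta^\circ=(\omega^\circ,-\omega^\circ\cdot x_0)$. For $\theta$ in a sufficiently small fixed neighborhood of $\theta^\circ$, the hyperplane $\{\omega\cdot x+b=0\}$ passes within $r_0$ of $x_0$ and misses $B_*$.

The parameters $\theta$ and $-\theta$ define the same hyperplane, so we use the distance $\mathrm d(\theta,\theta')=\min_\pm|\theta\pm\theta'|$. Let $\rho=cn^{-1/d}$ with $c$ small. We can then choose $\theta_1,\dots,\theta_n$ that are $3\rho$-separated in $\mathrm d$ and whose Euclidean $\rho$-neighborhoods in $\Theta$ lie in the fixed neighborhood. Define
$$
v=\frac1{4n}\sum_{i=1}^ng_{\theta_i},\qquad\epsilon=\rho\,n^{-\varsigma/\beta}.
$$

**Test Functions.** We detect each neuron with a ridge function that has many vanishing moments. Similar functions appear in the entropy lower bounds of Siegel and Xu (2024).

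Fix $i$. Use the orthonormal coordinates $y=\omega_i\cdot x+b_i$ and $x'\in\mathbb R^{d-1}$, centered at the point of the hyperplane closest to $x_0$. Let $P\ge k$ be an integer to be chosen. Take $\varphi\in C_c^\infty(-1,1)$ orthogonal to all polynomials of degree at most $P$, with $\int\varphi(y)y_+^k\,dy=1$. Such a function exists because $y_+^k$ is not a polynomial on $(-1,1)$. Take a smooth $\chi$ supported in $\{|x'|<r_0\}$ with integral one, and set
$$
\psi_i=\epsilon^{-1}\varphi(y/\epsilon)\,\chi(x').
$$
When $d=1$, omit $x'$ and $\chi$.

For large $n$, the function $\psi_i$ is supported in $\Omega$. It annihilates $\mathcal P_k$ and satisfies $\int\psi_ig_{\theta_i}=\epsilon^k$. Since $\varphi$ is the $m$-th derivative of a compactly supported function, integration by parts gives
$$
\Bigl|\int\psi_if\Bigr|\le C\epsilon^{m-1/2}\|f\|_a\qquad\text{for all }f\in H^m.\tag{C.3}
$$

We claim that
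$$
\Bigl|\int\psi_ig_\theta\Bigr|\le C(\epsilon/\rho)^{P+1}\qquad\text{whenever }\mathrm d(\theta,\theta_i)\ge\rho.\tag{C.4}
$$
Write $g_\theta=(Ay+\omega'\cdot x'+b')_+^k$, where $A^2+|\omega'|^2=1$. Since $1-|A|\le|\omega'|$, we have $\rho\le\mathrm d(\theta,\theta_i)\le C(|\omega'|+|b'|)$. There are two cases.

- Suppose that $|\omega'|\le|b'|/2$. Then $|b'|\ge c\rho>2\epsilon$ for large $n$. The affine function $Ay+\omega'\cdot x'+b'$ has constant sign on the support of $\psi_i$, so the integral vanishes.
- Otherwise $|\omega'|\ge c\rho$. The integral equals $\int\varphi(y)G(\epsilon y)\,dy$, where a translation of $x'$ gives
$$
G(y)=\int\chi\bigl(x'-Ay\,\omega'/|\omega'|^2\bigr)\,(\omega'\cdot x'+b')_+^k\,dx' .
$$
For $|y|\le1$, the second factor is bounded on the support of the first. Differentiating under the integral gives $|G^{(P+1)}|\le C\rho^{-P-1}$. Taylor's theorem and the vanishing moments of $\varphi$ prove (C.4).

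**Every Neuron Is Needed.** Choose $P$ so that $(P+1)\varsigma/\beta>1+k(1/d+\varsigma/\beta)$. The right side of (C.4) is then $o(\epsilon^k/n)$.

Suppose that $w\in\Sigma_{n,1}$ has no neuron with $\mathrm d(\theta,\theta_i)<\rho$. The masses of $v$ and $w$ sum to less than two, so (C.4) gives $\int\psi_i(v-w)\ge\epsilon^k/(8n)$ for large $n$. By (C.3),
$$
\|v-w\|_a\ge c\,\epsilon^\beta/n=:3\delta.\tag{C.5}
$$

Let $f$ be the multiple of $x_1^{k+1}$ with $\|f\|_a=1$, and set $u=v+\delta f$. By Lemma 3.1, $\|u\|_{\mathcal K}\le1/4+C\delta\le1/2$ for large $n$. Since $v\in\Sigma_{n,1}$, every minimizer satisfies $\|u-\hat u\|_a\le\delta$, and hence $\|v-\hat u\|_a\le2\delta$.

By (C.5), $\hat u$ has a neuron within distance $\rho$ of each $\theta_i$. These neighborhoods are disjoint, so they account for all $n$ neurons. None of the corresponding hyperplanes meets $B_*$. Both $\hat u$ and $v$ are therefore polynomials of degree at most $k$ on $B_*$.

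Finally, fix $\psi_*\in C_c^\infty(B_*)$ that annihilates $\mathcal P_k$ and satisfies $\int\psi_*f=1$. It does not depend on $n$, and $\int\psi_*(u-\hat u)=\delta$. Hence
$$
\|u-\hat u\|_{H^{-p}}\ge c\,\delta\ge c\,n^{-1-\beta/d-\varsigma}=c\,n^{-s/d-1/2-\varsigma}.\qquad∎
$$
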